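# NORM-CONSTRAINED CVaR MINIMIZATION IS SLOWER THAN ν-SUPPORT VECTOR REGRESSION IN THE WORST CASE, WITH APPLICATION TO INDEX TRACKING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Takeda, Gotoh and Sugiyama identified ν-support vector regression (ν-SVR) with norm-constrained minimization of the *conditional value-at-risk* (CVaR) of the residuals, and derived a generalization bound from this identity. In this paper, we determine how accurately the empirical CVaR can certify a regressor. For $m$ i.i.d. bounded samples and bounded weights, we first prove that it converges uniformly at the dimension-free rate $\sqrt{\ln(e/\nu)/(\nu m)}$, improving the known rate $1/(\nu\sqrt m)$. Then, for $\nu\le 1/64$ and $\nu m\ge100\ln(1/\nu)$, we construct a distribution on which every norm-constrained CVaR minimizer has an error of this order. In contrast, ν-SVR with a suitable fixed penalty attains the minimax rate $1/\sqrt{\nu m}$ in expectation. We finally give upper and lower bounds for index tracking with many assets, which match when $\nu$ is polynomially small.

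## 1. INTRODUCTION

The ν-SVR algorithm [1] fits a tube that leaves out at most a fraction $\nu$ of the training samples. Takeda, Gotoh and Sugiyama [2] showed that its solution minimizes the empirical CVaR of the absolute residuals under a norm constraint. They bounded the probability of a large test residual in terms of this CVaR, and regarded the minimizer of their bound as optimal. We ask how far such a bound can be improved, and whether its minimizer is in fact optimal.

The main issue is the dependence on $\nu$. For norm-bounded linear regressors, the uniform CVaR bound of Lee, Park and Shin [3] has order $1/(\nu\sqrt m)$. The better dependence $1/\sqrt{\nu m}$ is known for finite classes [4], for randomized predictors [5], and, up to logarithms, for a stochastic gradient method [6]. These results do not give the uniform rate over a ball of arbitrary dimension. Tight margin bounds are known in classification [7, 8], but they treat one threshold at a time, whereas CVaR integrates over all thresholds.

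We first prove the uniform rate $\sqrt{\ln(e/\nu)/(\nu m)}$. The main tool is a contraction inequality for losses that vanish on most samples.

We then show that, for small $\nu$ and large enough $\nu m$, the norm-constrained minimizer itself incurs this error, while suitably penalized ν-SVR avoids the logarithm. The two formulations agree on each training set after a data-dependent change of parameter, but with parameters fixed in advance their worst-case rates differ. In particular, minimizing a bound of the best possible order does not make a method optimal.

As an application, we quantify the effect of the norm constraint in the index tracking model of [2].

## 2. ν-SVR AND NORM-CONSTRAINED CVaR MINIMIZATION

Let $z_i=(x_i,y_i)\in\mathbb R^n\times\mathbb R$, $i=1,\dots,m$, be drawn independently from a distribution supported in the centered ball of radius $B$. The dimension $n$ is arbitrary. The letters $K$ and $c$ denote positive absolute constants, and $a\lesssim a'$ means $a\le Ka'$.

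### 2.1. Two Formulations

For the loss $f(w,b;z)=|y-\langle w,x\rangle-b|$ and $\nu\in(0,1)$, the CVaR is
$$\phi_\nu(w,b)=\min_\alpha\Big\{\alpha+\frac1\nu\,\mathbb E[f(w,b;z)-\alpha]^+\Big\}.$$
The minimum is attained at the *value-at-risk* (VaR), the least $\alpha$ with $\mathbb P\{f>\alpha\}\le\nu$ [9]. Hats denote empirical quantities, so $\hat\phi_\nu$ is the $\phi_{1-\nu}$ of [2]. The ν-SVR problem is
$$\min_{w,b}\ \tfrac12\|w\|^2+C'\nu\,\hat\phi_\nu(w,b),\tag{1}$$
and the norm-constrained problem is
$$\min_{w,b}\ \hat\phi_\nu(w,b)\quad\text{subject to}\quad\|w\|\le C.\tag{2}$$
A solution $(\hat w,\hat b)$ of (1) solves (2) with $C=\|\hat w\|$ [2, Theorem 3].

### 2.2. The Existing Bound

Theorem 4 of [2] states that, with high probability,
$$\mathbb P\{f>\theta\}\le\nu+G\big(\theta-\hat\phi_\nu(w,b)\big)\qquad\text{if }\theta>\hat\phi_\nu(w,b).\tag{3}$$
For fixed $B$, $C$ and confidence, and bounded $\theta$, the term $G(\gamma)$ has order $\sqrt{\ln m}/(\gamma\sqrt m)$. It falls to order $\nu$ only when the gap $\gamma$ reaches order $\sqrt{\ln m}/(\nu\sqrt m)$.

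## 3. WORST-CASE RATES

In this section, we first improve (3). We then show that the improvement is of the best possible order, and compare (2) with (1).

### 3.1. Uniform Convergence of CVaR

Let $\|F\|_0$ be the number of nonzero entries of $F$, and let KL denote relative entropy. The following lemma is proved in Appendix A. Its second case is needed in Section 4.

**Lemma 1** *Let $W$ be a finitely valued random vector and $\varepsilon$ a random element of $\{\pm1\}^m$, with any joint law. Let $F_i=g_i(\langle W,x_i\rangle)\in[-1,1]$, for fixed vectors $x_i$ and fixed 1-Lipschitz functions $g_i$. Put $s=\mathbb E\|F\|_0$ and $\kappa=\mathrm{KL}(\mathrm{law}(\varepsilon)\,\|\,\mathrm{uniform})$. Then, for all $u\in(0,1]$ and $\lambda>0$,*
$$\mathbb E\langle\varepsilon,F\rangle\lesssim\sqrt{\kappa s}+\lambda H+\frac{\Lambda_u(um+s)}{\lambda}$$
*in each of the following cases.*

*(a) $\|W\|\le1$, $\|x_i\|\le1$, $H=1$, and $\Lambda_u=\ln(e/u)$.*

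*(b) $W$ is a probability vector with $\mathrm{KL}(W\|\mathrm{uniform})\le H$, where $1\le H\le m$; $\|x_i\|_\infty\le1$; and $\Lambda_u=\ln(em/(uH))$.*

In case (a), take uniform signs and let $W$ maximize $\langle\varepsilon,F\rangle$ subject to $\|F\|_0\le k$. The lemma bounds the resulting Rademacher average by $K\sqrt{k\ln(em/k)}$. Ordinary contraction gives order $\sqrt m$. For ReLU units, Li et al. [10] obtain $\sqrt k$ up to logarithmic factors. Here the logarithm involves only the ratio $m/k$, which keeps $\ln m$ out of the next theorem (proved in Appendix B).

**Theorem 2** *Let $R=B\sqrt{1+C^2}$ and $\delta\in(0,1)$. With probability at least $1-\delta$, simultaneously for all $\nu\in(0,1)$, $\|w\|\le C$ and $b\in\mathbb R$,*
$$|\phi_\nu(w,b)-\hat\phi_\nu(w,b)|\le\Delta_\nu:=KR\sqrt{\frac{\ln(e/(\nu\delta))}{\nu m}}.$$
*On this event, $\mathbb P\{f>\theta\}\le\nu$ whenever $\theta\ge\hat\phi_\nu(w,b)+\Delta_\nu$.*

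Thus the term $G$ can be deleted from (3) once the gap reaches $\Delta_\nu$. Moreover, every solution of (2) has CVaR within $2\Delta_\nu$ of the best feasible value.

### 3.2. A Matching Example

The next theorem is proved in Appendix C.

**Theorem 3** *Let $B=C=1$, $\nu\le1/64$ and $\nu m\ge100\ln(1/\nu)$, and put*
$$\theta_0=\frac15\sqrt{\frac{\ln(1/\nu)}{\nu m}}.$$
*For every $\zeta>0$, there is a distribution with $n\le m$ and $\phi_\nu(0,0)\le\zeta$ such that, with probability at least $0.97$, every solution $(w,b)$ of (2) satisfies*
$$\hat\phi_\nu(w,b)\le\zeta,\qquad\mathbb P\{f>\theta_0\}\ge2\nu,\qquad\phi_\nu(w,b)\ge\theta_0.$$

In this range, at fixed confidence, Theorem 2 therefore gives the exact order of the uniform deviation, of the gap needed to delete $G$, and of the excess CVaR of (2).

Coordinates missing from the sample are a familiar source of lower bounds [7]. Our example adds two points of very small magnitude, which force the optimizer to put almost all its weight on those coordinates. The result does not depend on how ties are broken.

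### 3.3. Optimality of ν-SVR

A fixed penalty removes this effect, as the following theorem shows (see Appendix D).

**Theorem 4** *Let $B=1$, $\nu\le1/2$, $\nu m\ge2$ and $C'=\sqrt{m/\nu}$. Every measurable solution $(\hat w,\hat b)$ of (1) satisfies*
$$\mathbb E\,\phi_\nu(\hat w,\hat b)\le\min_{\|w\|\le1,\ b}\phi_\nu(w,b)+\frac K{\sqrt{\nu m}}.$$
*No method of choosing $(\hat w,\hat b)$ satisfies this for all distributions with $K<1/17$.*

Under the assumptions of Theorem 3, the worst-case expected excess CVaR of (2) thus exceeds that of (1) by a factor of order $\sqrt{\ln(1/\nu)}$.

## 4. APPLICATION: INDEX TRACKING

### 4.1. Background

Let $x$ be the vector of returns of $n$ assets and $y$ the return of an index, observed in $m$ i.i.d. periods. We now assume only that $\|x\|_\infty\le1$ and $|y|\le1$. Write $\phi_\nu(\pi)$ for the CVaR of $|y-\langle\pi,x\rangle|$. The NCCVaR model of [2], in its constrained form, is
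$$\min_\pi\ \hat\phi_\nu(\pi)\quad\text{subject to}\quad\pi\ge0,\ \ \textstyle\sum_a\pi_a=1,\ \ \|\pi\|\le C,\tag{4}$$
where $1/\sqrt n\le C\le1$. The choice $C=1$ gives the plain CVaR model. The data can have Euclidean radius $\sqrt{n+1}$, so the bound in [2] grows polynomially with $n$.

### 4.2. Effect of the Norm Constraint

Put $H=1+\ln(nC^2)$. The following results are proved in Appendices B and E.

**Theorem 5** *With probability at least $1-\delta$, for all feasible $\pi$ and all $\nu\in[H/m,1)$,*
$$|\phi_\nu(\pi)-\hat\phi_\nu(\pi)|\lesssim\sqrt{\frac{H\ln(em/H)+\ln(1/\delta)}{\nu m}}.$$

**Theorem 6** *Let $\nu\le1/64$, $n\ge4m^2$, $nC^2\ge2$ and $\nu m\ge100H\ln(1/\nu)$. For every $\zeta>0$, there is a market in which the equally weighted portfolio has CVaR at most $\zeta$, and, with probability at least $0.9$, every solution of (4) satisfies*
$$\hat\phi_\nu(\pi)\le\zeta,\qquad\phi_\nu(\pi)\ge c\sqrt{\frac{H\ln(1/\nu)}{\nu m}}.$$

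The two rates match if, in addition, $\nu\le(H/m)^p$ for a fixed $p>0$. In that regime, the worst-case benefit of the norm constraint is to replace $\ln n$ by $\ln(nC^2)$.

## 5. CONCLUSIONS

In this paper, we found the dimension-free rate of uniform CVaR convergence for bounded linear regression with small tail fraction. Norm-constrained CVaR minimization incurs this rate in the worst case, while suitably penalized ν-SVR attains the smaller minimax rate.

For index tracking, a gap between $\ln(em/H)$ and $\ln(1/\nu)$ remains when $\nu$ is fixed and $m/H$ grows. We have not closed this gap.

## A. PROOF OF LEMMA 1

Step 1 is chaining with mutual information [11], in a Gaussian-channel form related to [12, 13]. The sampling used in case (b) is Maurey's empirical method. Write $\Lambda=\Lambda_u$, $t_j=2^j$, $\sigma_j=t_j/\lambda$ and $J=\lceil\log_2(m/H)\rceil$.

**Step 1: chaining.** Let $\beta$ be a standard Brownian motion in $\mathbb R^m$, independent of $(W,\varepsilon)$. For $j\in\mathbb Z$, put
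$$V_j=F+\beta(\sigma_j^{-2}),\qquad I_j=I(W;V_j),\qquad F^j=\mathbb E[F\mid V_j].$$
The variables $V_l$, $l<j$, arise from $V_j$ by adding independent noise. Hence $I_j$ is nondecreasing and $F^j$ is a martingale. We use three standard facts.

(i) If $\beta$ is independent of $(W,Y)$, then $I(W;V_j\mid Y)\le\frac12\sigma_j^2\,\mathbb E\|F-\tilde F(Y)\|^2$ for any estimator $\tilde F$. This follows by comparing the conditional law of $V_j$ with a Gaussian centered at $\tilde F(Y)$. In particular, $I_j\le\sigma_j^2s/2$.

(ii) $\mathbb E\|F-F^j\|^2\le2I_j/\sigma_j^2$. Indeed, the derivative of the mutual information with respect to $\sigma^2$ is half the minimum mean squared error [14], which is nonincreasing.

(iii) $\mathbb E\|\mathbb E[\varepsilon\mid V_l,\ l\le j]\|^2\le2(\kappa+I_j)$. Indeed, a law on the cube with mean $a$ has relative entropy at least $\|a\|^2/2$ from the uniform law.

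We may assume $\kappa>0$, by increasing it slightly. Let $j_0$ be the largest $j\le J$ with $I_j\le\kappa$. By (ii), (iii) and Cauchy–Schwarz,
$$\mathbb E\langle\varepsilon,F^{j_0}\rangle\le2\sqrt{\kappa s},\qquad\mathbb E\langle\varepsilon,F^j-F^{j-1}\rangle\le\sqrt{4I_j\cdot8I_j/\sigma_j^2}\quad(j_0<j\le J),$$
and $\mathbb E\langle\varepsilon,F-F^J\rangle\le\sqrt{2mI_J}/\sigma_J\le(m+I_J)/\sigma_J$. Since $m/\sigma_J\le\lambda H$ and $\sum_{j<0}I_j/\sigma_j\le s/(2\lambda)$,
$$\mathbb E\langle\varepsilon,F\rangle\lesssim\sqrt{\kappa s}+\lambda H+\frac s\lambda+\sum_{j=0}^J\frac{I_j}{\sigma_j}.\tag{5}$$
All remaining sums over $j$ run from $0$ to $J$.

**Step 2: side information.** Let $Y_j$ consist of $t_j$ observations that, given $W$, are i.i.d. and independent of everything else. In case (a), an observation is $W$ plus a standard Gaussian vector. In case (b), it is the $a$-th basis vector with probability $W_a$. Put $h_j=I(W;Y_j)$. Comparison with the standard Gaussian or the uniform law gives $h_0\le H$.

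Let $Y_j'$ be a second such copy. Conditional independence gives
$$\begin{aligned}
I_j&=I(V_j;Y_j)+I(W;V_j\mid Y_j),\\
I(V_j;Y_j)&\le I(Y_j';Y_j)+I(V_j;Y_j\mid Y_j')\le I(Y_j';Y_j)+I(W;V_j\mid Y_j'),\\
I(Y_j';Y_j)&=2h_j-h_{j+1}.
\end{aligned}$$
The terms $(2h_j-h_{j+1})/t_j=2(h_j/t_j-h_{j+1}/t_{j+1})$ telescope. Therefore
$$\sum_j\frac{I_j}{\sigma_j}\le2\lambda H+2\sum_j\frac{I(W;V_j\mid Y_j)}{\sigma_j}.\tag{6}$$

**Step 3: estimating the linear forms.** We construct a further observation $U_j$ and an estimate $\tilde W_j$ based on $(Y_j,U_j)$, with
$$\langle\tilde W_j-W,x_i\rangle=\xi_{ij}+r_{ij}.$$
Given $W$, the variable $\xi_{ij}$ will be centered and sub-Gaussian with variance parameter $\rho_{ij}/t_j$, for deterministic $\rho_{ij}\le1$. In addition, we will have
$$\sum_j\frac{I(W;U_j\mid Y_j)}{t_j}\lesssim1,\qquad\sum_j\rho_{ij}\lesssim\Lambda,\qquad\sum_jt_j\sum_ir_{ij}^2\le2um.\tag{7}$$

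Let $\bar Y_j$ be the mean of the observations in $Y_j$. In case (b), take $U_j$ empty, $\tilde W_j=\bar Y_j$, $r_{ij}=0$ and $\rho_{ij}=1$. Hoeffding's lemma and $J+1\lesssim\Lambda$ give the claims.

In case (a), use an eigenbasis of $m^{-1}\sum_ix_ix_i^\top$. Its eigenvalues $q_a$ sum to at most one. For each $a$ with $t_jq_a>1$, let $U_{ja}$ be $W_a$ plus independent centered Gaussian noise of variance $1/(t_j^2q_a)$. Set
$$\tilde W_{ja}=\begin{cases}U_{ja},&t_jq_a>1,\\ \bar Y_{ja},&u<t_jq_a\le1,\\0,&t_jq_a\le u.\end{cases}$$
The differential entropy of $U_j$ given $Y_j$ is at most that of the vector $(U_{ja}-\bar Y_{ja})_a$. Consequently,
$$I(W;U_j\mid Y_j)\le\tfrac12\sum_{a:\,t_jq_a>1}\ln(1+t_jq_a).$$
After division by $t_j$ and summation over $j$, coordinate $a$ contributes $O(q_a)$. This proves the first bound in (7).

The first two groups of coordinates produce a Gaussian error $\xi_{ij}$, and the third produces $r_{ij}$, with
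$$\rho_{ij}=\sum_{a:\,t_jq_a>1}\frac{x_{ia}^2}{t_jq_a}+\sum_{a:\,u<t_jq_a\le1}x_{ia}^2,\qquad\sum_ir_{ij}^2=m\sum_{a:\,t_jq_a\le u}q_aW_a^2.$$
Each coordinate lies in the middle group for at most $1+\log_2(1/u)$ values of $j$. Summing the remaining geometric series proves the other two bounds.

**Step 4: thresholding.** Put $\tau_j=\sqrt{4\Lambda/t_j}$. Let $\tilde F_{ij}=g_i(\langle\tilde W_j,x_i\rangle)$ if this number exceeds $2\tau_j$ in absolute value, and let $\tilde F_{ij}=0$ otherwise. The error before thresholding is at most $|\xi_{ij}|+|r_{ij}|$. We claim that
$$(\tilde F_{ij}-F_i)^2\le8r_{ij}^2+4\xi_{ij}^2\mathbf 1\{|\xi_{ij}|>\tau_j\}+8\xi_{ij}^2\mathbf 1\{F_i\ne0\}+F_i^2\mathbf 1\{|F_i|\le4\tau_j\}.$$
If $F_i=0$, a nonzero error requires $\max(|\xi_{ij}|,|r_{ij}|)>\tau_j$, and the first two terms suffice. If $F_i\ne0$ and the estimate is kept, the first and third terms suffice. If it is set to zero, then either $|F_i|\le4\tau_j$ or $|F_i|\le2(|\xi_{ij}|+|r_{ij}|)$. This proves the claim.

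Cauchy–Schwarz and the sub-Gaussian tail bound give
$$\mathbb E\,\xi_{ij}^2\mathbf 1\{|\xi_{ij}|>\tau_j\}\lesssim e^{-\Lambda}\rho_{ij}/t_j\le u\rho_{ij}/t_j.$$
Also, $\sum_jt_jF_i^2\mathbf 1\{t_jF_i^2\le64\Lambda\}\le128\Lambda\,\mathbf 1\{F_i\ne0\}$. Together with (7), these give
$$\sum_jt_jD_j\lesssim\Lambda(um+s),\qquad D_j:=\mathbb E\sum_i(\tilde F_{ij}-F_i)^2.$$
Finally, the chain rule and (i) give
$$\frac{I(W;V_j\mid Y_j)}{\sigma_j}\le\frac{\lambda\,I(W;U_j\mid Y_j)}{t_j}+\frac{t_jD_j}{2\lambda}.$$
Substitution into (6) and (5) proves the lemma. □

## B. PROOFS OF THEOREMS 2 AND 5

We use the following lemma to pass from tail integrals to CVaR.

**Lemma 7** *Let $X_1,X_2\ge0$ be bounded random variables, and put $A_l(\alpha)=\mathbb E[X_l-\alpha]^+$ and $p_l(\alpha)=\mathbb P\{X_l>\alpha\}$. Suppose that, for some $\eta>0$ and all $\alpha\ge0$,*
$$|A_1(\alpha)-A_2(\alpha)|\le\eta\sqrt{\nu\max\{\nu,p_1(\alpha),p_2(\alpha)\}}.$$
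*Then their CVaRs at tail fraction $\nu$ differ by at most $11\eta$.*

*Proof.* Let $a_2$ be the VaR of $X_2$, and let $a_1$ be the least $\alpha\ge a_2$ with $p_1(\alpha)\le4\nu$. Then $|A_1(a_1)-A_2(a_1)|\le2\eta\nu$, so
$$\mathrm{CVaR}(X_1)\le a_1+A_1(a_1)/\nu\le\mathrm{CVaR}(X_2)+(a_1-a_2)+2\eta.$$
Put $D=A_1-A_2+3\eta\nu$. On $[a_2,a_1)$ we have $p_1>4\nu\ge4p_2$, so $-D'=p_1-p_2\ge3p_1/4$ almost everywhere. Since $D(a_1)\ge\eta\nu$, on this interval
$$\eta\nu\le D\le\tfrac52\eta\sqrt{\nu p_1},\qquad(1/D)'\ge\frac3{25\eta^2\nu}.$$
Integration gives $a_1-a_2\le25\eta/3$. Exchanging $X_1$ and $X_2$ completes the proof. □

**Reduction to Lemma 1.** For Theorem 2, we may assume $|b|\le R$, since moving $b$ further out adds a constant to the loss. Then $f\le2R$, and only $\alpha\in[0,2R]$ matters. Put
$$W=\frac1{\sqrt6}\Big(\frac{(-w,1)}{\sqrt{1+C^2}},-\frac bR,-\frac\alpha R\Big),\qquad x^\pm(z)=\frac1{\sqrt3}\Big(\pm\frac zB,\pm1,1\Big).$$
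These vectors have norm at most one. With $R_0=\sqrt{18}R$,
$$\ell(z):=[f-\alpha]^+=R_0\big([\langle W,x^+(z)\rangle]^++[\langle W,x^-(z)\rangle]^+\big).\tag{8}$$

For Theorem 5, take $\alpha\in[0,2]$, $v=y\mathbf 1-x$, and
$$W=\big((1-\tfrac\alpha2)\pi,\tfrac\alpha2\pi\big),\qquad x^\pm(z)=\tfrac14(\pm v,\ \pm v-2\cdot\mathbf 1).$$
Then (8) holds with $R_0=4$, and $\|x^\pm\|_\infty\le1$. Jensen's inequality gives $\mathrm{KL}(W\|\mathrm{uniform})\le\ln(n\|\pi\|^2)+\ln2\le H$.

**Deviation at one level.** Fix $u\in(0,1]$. Call $\ell$ *admissible* if $\{\ell>0\}$ has both true and empirical probability at most $u$. We claim that, with probability at least $1-\delta'$, all admissible $\ell$ satisfy
$$|\mathbb E\ell-\hat{\mathbb E}\ell|\lesssim R_0\sqrt{u\,(H\Lambda_u+\ln(2/\delta'))/m}.\tag{9}$$
Raising $\alpha$ slightly, and then perturbing the other parameters sufficiently little, preserves admissibility. It therefore suffices to treat a countable dense family and, by monotone convergence, a finite family.

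Let $\mathcal A$ be the event that some admissible $\ell$ has $\mathbb E\ell-\hat{\mathbb E}\ell>\gamma$, and suppose that $p=\mathbb P(\mathcal A)>0$. On $\mathcal A$, select the first such $\ell$. As in [15], draw $2m$ independent points $z_i^\pm$ and independent uniform signs $\varepsilon_i$, and use $(z_i^{-\varepsilon_i})_i$ as the training set. Conditionally on $\mathcal A$, the other $m$ points remain i.i.d. and independent of the training set. Hence
$$\gamma m\le\mathbb E\Big[\sum_i\varepsilon_i\big(\ell(z_i^+)-\ell(z_i^-)\big)\ \Big|\ \mathcal A\Big].$$

Condition also on the $2m$ points. By (8), the sum is $R_0$ times a sum of four terms covered by Lemma 1. For each term, the average of $s$ over the points is at most $2um$. By the chain rule for relative entropy, the average of $\kappa$ is at most $\ln(1/p)$. Taking $\lambda=\sqrt{\Lambda_uum/H}$ and averaging gives
$$\gamma\lesssim R_0\sqrt{u\,(H\Lambda_u+\ln(1/p))/m}.$$
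Solving for $p$, and treating the opposite deviation in the same way, proves (9).

**All levels.** Apply (9) for $u=1,\frac12,\frac14,\dots$ with $\delta'=\delta u/2$. Given $\nu$ and $\ell$, round the maximum of $\nu$ and the two tail probabilities up to such a $u$. Since $\Lambda_u\le\Lambda_\nu$ and $\ln(4/u)\lesssim\Lambda_\nu$, the true and empirical losses satisfy the hypothesis of Lemma 7 with
$$\eta=KR_0\sqrt{\frac{H\Lambda_\nu+\ln(1/\delta)}{\nu m}}.$$
This proves the deviation bound of Theorem 2. Its last assertion follows because VaR is at most CVaR. Theorem 5 follows because $\Lambda_\nu\le2\ln(em/H)$ when $\nu\ge H/m$. □

## C. PROOF OF THEOREM 3

**The scenarios.** Put $L=\ln(1/(8\nu))$, $q=1-e^{-L/m}$ and $N=\lfloor1/(2q)\rfloor$. The assumptions imply
$$\tfrac12\ln\tfrac1\nu\le L\le\ln\tfrac1\nu,\qquad\tfrac L{2m}\le q\le\tfrac Lm,\qquad0.4\le Nq\le0.5.$$
Thus $0.4m/L\le N\le m/L\le m/2$ and $\nu N\ge40$.

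Take $N$ *ordinary* scenarios of probability $q$ each, and two *special* scenarios that share the remaining probability equally. Let $D$ be the set of ordinary scenarios absent from the sample, and put $d=|D|$.

We have $\mathbb Ed=8\nu N$. The absence events are pairwise negatively correlated, so $\operatorname{Var}d\le8\nu N$. By Chebyshev's inequality, $5\nu N\le d\le11\nu N$ except with probability at most $1/45$. By Hoeffding's inequality, both special scenarios occur at least $\nu m$ times except with probability at most $2e^{-m/10}$. Let $\mathcal G$ be the intersection of these two events. Then $\mathbb P(\mathcal G)\ge0.97$, and on $\mathcal G$,
$$dq\ge2\nu,\qquad\frac{2\nu m}{\ln(1/\nu)}\le d\le\frac{22\nu m}{\ln(1/\nu)}.\tag{10}$$

**The data.** We may take $\zeta$ as small as we wish. Assign the point $(e_j,0)\in\mathbb R^N\times\mathbb R$ to ordinary scenario $j$, where $e_j$ is the $j$-th basis vector. Assign $\pm\zeta(\mathbf 1/N,1)$ to the special scenarios.

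For $\|w\|\le1$, let $\bar w=N^{-1}\sum_jw_j\le1$. The larger of the two special losses is $\zeta(1-\bar w)+|b|$. On $\mathcal G$, it follows that
$$\hat\phi_\nu(w,b)\ge\zeta(1-\bar w)+|b|.$$
The unit vector $v=\mathbf 1_D/\sqrt d$ has $\hat\phi_\nu(v,0)=\zeta(1-\sqrt d/N)$. Every solution of (2) therefore satisfies
$$\hat\phi_\nu(w,b)\le\zeta,\qquad|b|\le\zeta,\qquad\textstyle\sum_jw_j\ge\sqrt d.$$

Each training loss is at most $\nu m\hat\phi_\nu\le m\zeta$, so $|w_j|\le(m+1)\zeta$ for $j\notin D$. Consequently,
$$\|w-v\|^2\le2-2\langle w,v\rangle\le2N(m+1)\zeta.$$
As $\zeta\to0$, the loss on every scenario in $D$ tends to $1/\sqrt d$, uniformly over $\mathcal G$ and over all solutions. By (10), $1/\sqrt d\ge(5/\sqrt{22})\theta_0>\theta_0$, and $D$ has probability at least $2\nu$. A sufficiently small $\zeta$ proves the theorem. □

## D. PROOF OF THEOREM 4

We use leave-one-out stability [16], after splitting the objective into two tails as in [17]. The unpenalized variables $b$ and $\alpha$ need not be stable, so we enclose them between stable quantities.

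**Reformulation.** Put $\mu=1/\sqrt{\nu m}$, $k=\nu m/2$ and $h=\sqrt k$. With $r=y-\langle w,x\rangle$ and $t_\pm=\alpha\pm b$, define
$$\ell(w,t;z)=[r-t_+]^++[-r-t_-]^+,\qquad Q(w,t)=\frac\mu2\|w\|^2+\frac{t_++t_-}2+\frac{\mathbb E\ell}\nu.$$
For a sample $S$ of size $m$ or $m+1$, define $Q_S$ by replacing the last term with $(2k)^{-1}\sum_{z\in S}\ell$.

We have $\ell\ge[f-\alpha]^+$, with equality for $\alpha\ge0$. Since VaR is nonnegative, a solution of (1) gives a minimizer $(\hat w,\hat t)$ of $Q_S$ for the training set $S$. For the same reason,
$$Q^*:=\min Q=\min_{w,b}\{\tfrac\mu2\|w\|^2+\phi_\nu(w,b)\}\le1,\qquad\phi_\nu(\hat w,\hat b)\le Q(\hat w,\hat t)-\tfrac\mu2\|\hat w\|^2.\tag{11}$$

**Stable thresholds.** For a vector $v$, let
$$T_s(v)=\max\Big\{\langle a,v\rangle:0\le a_i\le1,\ \sum_ia_i=s\Big\}=\min_t\Big\{st+\sum_i[v_i-t]^+\Big\}.$$
The minimizing $t$ are the supergradients of the concave function $s\mapsto T_s(v)$. For $s=k$, they lie between $(T_{k+h}-T_k)/h$ and $(T_k-T_{k-h})/h$.

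Let $\tau$ be either quotient, and put $\omega=\max_iv_i-\min_iv_i$. As an average of order statistics over a window of length $h$, the number $\tau$ has three properties.

- It is 1-Lipschitz in $v$ for the maximum norm.
- Deleting an entry changes it by at most $\omega/h$, and only deletions among the largest $\lceil k+h\rceil$ entries can change it.
- It is a supergradient at some $s$ with $|s-k|\le h$. Hence $k\tau+\sum_i[v_i-\tau]^+=T_s+(k-s)\tau\le T_k+h\omega$.

Choose one quotient for the vector of residuals $r$ of $\hat w$, and one for $-r$. This gives four pairs $\tau=(\tau_+,\tau_-)$, whose convex hull contains $\hat t$. Fix one of the four choices.

**Leaving out one point.** Let $S^\circ$ consist of $m+1$ independent points. Let $(w^\circ,\tau^\circ)$ be the minimizing weight vector and the chosen thresholds for $S^\circ$, and let $(w^i,\tau^i)$ be those obtained after deleting point $i$. The vector $w^\circ$ minimizes the $\mu$-strongly convex function
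$$\tfrac\mu2\|w\|^2+\frac{T_k(r)+T_k(-r)}{2k}.$$
Hence $\mu w^\circ=(2k)^{-1}\sum_i(a_i^+-a_i^-)x_i$ for some maximizers $a^\pm$ in $T_k(\pm r)$. In particular, $\|w^\circ\|\le1/\mu$, and likewise $\|w^i\|\le1/\mu$.

Delete point $i$ and move its weights $a_i^\pm$ to the largest entries of $\pm r$ whose weights are below one. This gives maximizers for the reduced sample at $w^\circ$. The reduced objective thus has a subgradient of norm at most $(a_i^++a_i^-)/k$ there. Strong convexity yields $\sum_i\|w^i-w^\circ\|\le2/\mu$.

Put $M=1+\|w^\circ\|$, so that the residuals of $w^\circ$ have $\omega\le2M$. The first two properties above give $\sum_i\|\tau^i-\tau^\circ\|\lesssim M/\mu$. By exchangeability,
$$\mathbb EQ(\hat w,\tau)=\frac1{m+1}\sum_i\mathbb E\Big[\frac\mu2\|w^i\|^2+\frac{\tau_+^i+\tau_-^i}2+\frac{\ell(w^i,\tau^i;z_i)}\nu\Big].$$
The bracket is $O(1/\nu)$-Lipschitz in $(w,\tau)$ on $\|w\|\le1/\mu$. Replacing $(w^i,\tau^i)$ by $(w^\circ,\tau^\circ)$ therefore costs $O(\mu\,\mathbb EM)$. The resulting average is at most $Q_{S^\circ}(w^\circ,\tau^\circ)$, which is at most $\min Q_{S^\circ}+O(\mu M)$ by the third property.

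Evaluating $Q_{S^\circ}$ at a minimizer of $Q$ with $\alpha\ge0$ gives $\mathbb E\min Q_{S^\circ}\le(1+1/m)Q^*$. Also, $\mathbb EM\le3+\mathbb E\|\hat w\|$. Thus
$$\mathbb E[Q(\hat w,\tau)-Q^*]\lesssim\mu(1+\mathbb E\|\hat w\|).$$
Since $Q-Q^*$ is convex and nonnegative, summing over the four choices gives the same bound for $\hat t$. By (11),
$$\mathbb E\phi_\nu(\hat w,\hat b)\le Q^*+K\mu(1+\mathbb E\|\hat w\|)-\tfrac\mu2\mathbb E\|\hat w\|^2\le Q^*+O(\mu).$$
This proves the upper bound, because $Q^*\le\min_{\|w\|\le1,b}\phi_\nu(w,b)+\mu/2$.

**The minimax bound.** We use the standard two-point method. Let $a=1/\sqrt2$ and $\gamma=1/(4\sqrt{\nu m})$. Let $P_\pm$ give mass $1-\nu$ to $(0,0)$, mass $\nu(1+\gamma)/2$ to $(a,\pm a)$, and mass $\nu(1-\gamma)/2$ to $(a,\mp a)$.

The CVaR is at least the conditional mean loss given $x=a$. Its minimum is therefore $a(1-\gamma)$, attained at $(w,b)=(\pm1,0)$. It is at least $a$ if the prediction at $x=a$ is zero or has the wrong sign. Since $\mathrm{KL}(P_+^m\|P_-^m)\le3\nu m\gamma^2=3/16$, Pinsker's inequality shows that any method makes this error with probability at least $1/3$ under one of the two laws. Its expected excess CVaR is then at least $a\gamma/3>1/(17\sqrt{\nu m})$. □

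## E. PROOF OF THEOREM 6

Use the scenarios, the set $D$ and the event $\mathcal G$ of Appendix C. Identify an asset with its vector $a\in[-1,1]^N$ of returns in the ordinary scenarios, where the index return is zero. In both special scenarios, the index returns $\zeta$ and the asset returns $\zeta\bar a$, where $\bar a$ is the mean of the entries of $a$.

**The assets.** Let $N'\in[N,2N)$ be a power of two. Take the $N'$ columns of a Hadamard matrix, restricted to their first $N$ entries. Add $M=\lfloor n/2\rfloor-N'$ independent uniform sign vectors $a_1,\dots,a_M$, as in the random polytopes of [18]. Include the negatives of all these vectors, and the zero vector if $n$ is odd. The $n$ assets sum to zero, so the equally weighted portfolio has CVaR $\zeta$. Since $N\le\sqrt n/4$, we have $M\ge n/3$.

**A feasible portfolio.** Fix $D$ satisfying (10), and put
$$\gamma^2=\frac{\ln(nC^2)}{2d}\le1,\qquad\Gamma=(1+\gamma^2)^d\le\sqrt{nC^2}.$$
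The weights $c_l=M^{-1}\prod_{j\in D}(1+\gamma a_{lj})$ are nonnegative and satisfy
$$\mathbb E\sum_lc_l=1,\qquad\mathbb E\sum_lc_la_l=\gamma\mathbf 1_D,\qquad\mathbb E\sum_lc_l^2=\Gamma/M.$$
The remainder $r=\gamma\mathbf 1_D-\sum_lc_la_l$ has $\mathbb E\|r\|^2\le N\Gamma/M\le1$. Pad $r$ with zeros and expand it in the Hadamard columns. The coefficients have squared Euclidean norm $\|r\|^2/N'$ and $\ell_1$-norm at most $\|r\|$.

Using negated assets for negative coefficients, we have written $\gamma\mathbf 1_D$ as a combination of assets with weights $\psi\ge0$, where $\mathbb E\|\psi\|_1\le2$ and $\mathbb E\|\psi\|^2\le6\Gamma/n$. By Markov's inequality, with probability at least $0.96$,
$$\|\psi\|_1\le100,\qquad\|\psi\|^2\le300\Gamma/n.$$
Invest $\psi/100$ and spread the remaining budget equally over all assets. The resulting portfolio has return vector $(\gamma/100)\mathbf 1_D$. It is feasible, because $nC^2\ge2$ gives
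$$\sqrt n\,\|\pi\|\le1+\sqrt{0.03}\,(nC^2)^{1/4}\le\sqrt{nC^2}.$$
By Fubini's theorem, we can fix the assets so that, with probability at least $0.97\cdot0.96>0.9$ over the sample, $\mathcal G$ holds and such a portfolio exists.

**The solutions.** On this event, let $v\in[-1,1]^N$ be the return vector of a solution $\pi$ of (4). Comparison with the portfolio just constructed gives
$$\zeta(1-\bar v)\le\hat\phi_\nu(\pi)\le\zeta\Big(1-\frac{\gamma d}{100N}\Big).$$
Hence $\sum_jv_j\ge\gamma d/100$, and $|v_j|\le m\zeta$ for $j\notin D$. The mean loss on $D$ is therefore at least $\gamma/100-Nm\zeta$. Since $D$ has probability at least $\nu$, this is also a lower bound on $\phi_\nu(\pi)$. Finally, (10) and $\ln(nC^2)\ge0.4H$ give $\gamma^2\ge H\ln(1/\nu)/(110\nu m)$. A sufficiently small $\zeta$ completes the proof. □
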